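\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\D}{\mathcal D}
\newcommand{\Co}{\mathcal C}
\newcommand{\Hs}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rk}{\operatorname{rk}}

\title{Local linear smooth backfitting on irregular supports:\\ the oracle property and where it fails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local linear smooth backfitting estimates a component of an additive model as well as an oracle that knows the other components. The known uniform expansions of this kind are for designs that fill a rectangle, with marginal densities bounded away from zero. We prove the expansion, for the same estimator, on supports of unknown and irregular shape. On every bounded Lipschitz domain, in any dimension, it holds with an explicit remainder wherever the marginal density is bounded below. On an arbitrary bounded connected open set it holds away from the levels at which another covariate is extreme, even if the additive functions do not form a closed space. For convex supports with enough data near their extreme points, we determine exactly where the oracle property fails: within a bounded number of bandwidths of an end point that is tied to an end point of another covariate.
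\end{abstract}

\section{Introduction}

Let $(Y_i,X_i)$, $i=1,\dots,n$, be i.i.d.\ observations from the additive model
\begin{equation}\label{model}
Y_i=m_0+m_1(X_{i1})+\dots+m_d(X_{id})+\varepsilon_i,\qquad \E[\varepsilon_i\mid X_i]=0,
\end{equation}
where $d\ge2$ is fixed. The local linear smooth backfitting estimator $\hat m_j$ goes back to \citet{MLN}. \citet{HMM} write it as an orthogonal projection of the responses. Their Theorem 1 expands $\hat m_j$ uniformly, with remainder $o_P(n^{-2/5})$, and their Corollary 1 identifies the expansion with that of the local linear estimator $\tilde m_j$ of an oracle who knows all $m_k$, $k\ne j$. They formulate the model on a bounded connected open set, but prove the theorem for a product of intervals, with strictly positive marginal densities and continuous bivariate densities.

Other refinements keep the rectangle. \citet{JLMP} and \citet{KC} obtain the remainder $O_P(\sqrt{\log n/n})+o_P(h^2)$, where $h$ is the bandwidth, for a density bounded away from zero on a cube. \citet{Bai} obtain $O_P(n^{-1/2}\log n)$ for local constant backfitting on a square. One can discard the observations outside a box contained in the support, but then the oracle also loses these observations. Non-rectangular supports have been treated for a different problem, the estimation of multiplicative densities, by \citet{LMNP}. For least squares estimators, \citet{Wahl} allows general designs with a positive angle between the component spaces. He bounds the $L^2$ risk, and recovers the oracle constant under a Hilbert--Schmidt condition.

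The rectangle is more than a convenience. On other supports the marginal densities typically vanish at the ends of their ranges. The conditional expectation operators need not be compact, and the angle between the component spaces can be zero. If $d$ is large, some smoothing windows are empty, so that the backfitting operator cannot be inverted. We prove three results that allow for these features.
\begin{itemize}
\item Theorem \ref{t1} gives the uniform expansion with an explicit remainder. It covers rectangles, all bounded Lipschitz domains and all log-concave designs with bounded support. The errors need only $2+\epsilon$ moments.
\item Theorem \ref{t2} gives the expansion on any bounded connected open support, outside an explicit exceptional set. It needs no smoothness of the boundary or of the density.
\item Theorem \ref{t3} gives, for convex supports, a necessary and sufficient geometric condition for the oracle property to hold up to the end points.
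\end{itemize}
The estimator is always the usual one, computed on a box that contains the data. It is not trimmed and does not use the support. We do not study the variant in \citet{HMM} whose kernel is normalised on a known non-rectangular set.

Our proofs start from the projection interpretation of \citet{HMM}, see also \citet{MMTW}. We regard $\hat m_j(t)-\tilde m_j(t)$ as a linear functional of the projected errors and bound the norm of this functional. This requires stability only on a part of the design, which we call a core. On the rest it is enough that a projection does not increase norms. Section \ref{s2} defines the estimator, Section \ref{s3} introduces cores, and Section \ref{s4} contains the asymptotic results. The geometric arguments are in the appendices.

\section{Local linear smoothing with unknown support}\label{s2}

The covariates take values in a box $\X=\X_1\times\dots\times\X_d$ with compact sides. We write $X$ for a generic covariate vector, $X_{(k)}$ for its coordinates, $P$ for its law and $P_n$ for the empirical law. For a density $\kappa$ and a bandwidth $h$, put $\kappa_h(v)=\kappa(v/h)/h$ and
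\[
K_k(x,z)=\frac{\kappa_h(x-z)}{\int_{\X_k}\kappa_h(x-v)\,dv},\qquad u(x,z)=\Big(1,\frac{x-z}h\Big)^{\top}.
\]
On $\X\times\X$ consider the probability measure
\[
\mu_n(dx,dz)=P_n(dx)\prod_{k=1}^dK_k(x_k,z_k)\,dz_k ,
\]
and let $\Hs=L^2(\mu_n)$, with inner product $\ip\cdot\cdot_n$ and norm $\|\cdot\|_n$. Under $\mu_n$ the coordinates of $z$ are independent given $x$. The $X_i$ will be distinct almost surely, so $Y$ and $\varepsilon$ are elements of $\Hs$ that depend only on $x$.

Let $\Hs_k$ consist of the elements $F_k(x,z)=f_k(z_k)^\top u(x_k,z_k)$ of $\Hs$, where $f_k:\X_k\to\mathbb R^2$, and let $\Hs_{add}=\Hs_1+\dots+\Hs_d$. For a decomposition $F=F_1+\dots+F_d$ we write
\[
F_{-j}=\sum_{k\ne j}F_k,\qquad \bar F_k(x)=\int_{\X_k}F_k(x,z)K_k(x_k,z_k)\,dz_k,\qquad \bar F=\sum_k\bar F_k .
\]
A local linear smooth backfitting estimator is a minimiser $\hat F_1+\dots+\hat F_d$ of $\|Y-F\|_n$ over $\Hs_{add}$, and $\hat m_j$ is the first coordinate of $\hat f_j$. The intercept is absorbed in the components.

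Fix $j$ from now on. Define
\[
\hat M_j(t)=\int (uu^\top K_j)(x_j,t)\,P_n(dx),\qquad w_t(x)=(1,0)\hat M_j(t)^{-1}u(x_j,t)K_j(x_j,t).
\]
These are the univariate local linear weights, and $\ip{w_t}1_n=1$. Orthogonality of $Y-\hat F$ to $\Hs_j$ gives the first of the equations
\begin{equation}\label{back}
\hat m_j(t)=\ip{w_t}{Y-\hat F_{-j}}_n,\qquad \tilde m_j(t)=\ip{w_t}{m_j+\varepsilon}_n
\end{equation}
for almost all $t$ at which $\hat M_j(t)$ is invertible. We use the version of $\hat m_j$ that satisfies it at all such $t$. The second equation defines the oracle estimator. Components are determined only up to constants, so we compare the two estimators after centring them on an interval $J$:
\[
\Delta_j(t)=\hat m_j(t)-\tilde m_j(t)-\frac1{|J|}\int_J(\hat m_j-\tilde m_j)(v)\,dv .
\]

\section{Existence of the estimator, stability of the projection}\label{s3}

The following assumptions are in force throughout.
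\begin{enumerate}
\item[(A1)] The density $\kappa$ is Lipschitz on $\mathbb R$, positive on $(-1,1)$ and zero elsewhere, and $h\asymp n^{-1/5}$.
\item[(A2)] Each pair $(X_{(k)},X_{(l)})$, $k\ne l$, has a bounded density $p_{kl}$.
\end{enumerate}
The marginal densities are denoted by $p_k$. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line, and $n$ is always large. A minimiser exists for every design, by the next lemma. Reducing to the finitely many values $\bar F_k(X_i)$ is related to the matrix form of smooth backfitting in \citet{HY}.

\begin{lemma}
The space $\Hs_{add}$ is closed.
\end{lemma}
\begin{proof}
Each $\Hs_k$ is an $L^2$ space with a matrix weight, and hence complete. Its subspace $\{F_k:\bar F_k(X_i)=0\text{ for all }i\}$ is closed and has codimension at most $n$. These $d$ subspaces are mutually orthogonal. So $\Hs_{add}$ is the sum of a closed space and a finite-dimensional one.
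\end{proof}

We denote the orthogonal projection onto $\Hs_{add}$ by $\Pi$. The components of an element of $\Hs_{add}$ need not be unique, or controlled by its norm, where data are sparse. We therefore restrict attention to a part of the design.

Let $\Co\subset G\subset\X$ be non-random sets, possibly depending on $n$, where $G=\prod_kG_k$ is a closed box and $P(\Co)\ge c$. Define $K_k^G$ as $K_k$, with $G_k$ in place of $\X_k$, and put
\[
\gamma(x)=\one_\Co(x)\prod_k\int_{G_k}K_k(x_k,z)\,dz,\qquad Q=\gamma P,\qquad Q_n=\gamma P_n .
\]
Then $c\le\gamma\le1$ on $\Co$. The restriction of $\mu_n$ to $\Co\times G$ is $Q_n(dx)\prod_kK_k^G(x_k,z_k)\,dz_k$. We write $\ip\cdot\cdot_{n,G}$ for its inner product, and $\ip\cdot\cdot_G$ for the one obtained with $Q$ in place of $Q_n$. Define $F_k^G$ and $F^G$ as $\bar F_k$ and $\bar F$, using $K_k^G$ and $G_k$. Then
\[
\|F_k\|_G^2=\int_{G_k}f_k^\top M_kf_k\,dz,\qquad M_k(z)=\int(uu^\top K_k^G)(x_k,z)\,Q(dx).
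\]
Let $M_{n,k}$ be the same matrix with $Q_n$ in place of $Q$, and note that $M_{n,j}\le\hat M_j$ on $G_j$. Let $\rho_k(z)$ be the smallest eigenvalue of $M_k(z)$. Divide $G_k$ into consecutive \emph{cells} $I_{ks}$ of equal length in $[h,2h]$. Let $I_{ks}^+$ be the set of points of $G_k$ within distance $h$ of $I_{ks}$, and put $\tau_{ks}=h\inf_{I_{ks}^+}\rho_k$.

We call $(\Co,G)$ a \emph{core} if the following two conditions hold.
\begin{enumerate}
\item[(C1)] For all functions $\phi_k(x_k)$ that are square integrable on $\Co$,
\[
\sum_k\min_{a\in\mathbb R}\int_\Co(\phi_k-a)^2\,dP\le C\int_\Co\Big(\sum_k\phi_k\Big)^2dP .
\]
\item[(C2)] $\delta_n:=\sum_{k,s}(n\tau_{ks})^{-1}=o(1/\log n)$.
\end{enumerate}
A decomposition $F=\sum_kF_k$ is \emph{centred} if $\int F_k^G\,dQ=0$ for all $k\ne j$.

\begin{lemma}\label{stab}
For a core, the following holds on events that depend only on the design and have probability tending to one. We have $M_k/2\le M_{n,k}\le2M_k$ on $G_k$ for all $k$. Every $F\in\Hs_{add}$ has a centred decomposition, and every such decomposition satisfies
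\begin{align}
\sum_k\|F_k\|_G^2&\le C\|F\|_n^2,\label{st1}\\
\sum_k\|F_k^G\|_{L^2(Q_n)}^2&\le C\|F^G\|_{L^2(Q_n)}^2+C\delta_n^{1/4}\|F\|_n^2 .\label{st2}
\end{align}
\end{lemma}

\begin{proof}
For a unit vector $v$, the number $v^\top M_{n,k}(z)v$ is an average of i.i.d.\ variables with values in $[0,C/h]$ and mean at least $(nh\delta_n)^{-1}$. By Chernoff's bound, its relative error exceeds $1/4$ with probability at most $2e^{-c/\delta_n}$. This is smaller than any power of $n$. The average and its mean are Lipschitz in $(z,v)$ with constant $C/h^2$, so a net of mesh $n^{-2}$ gives the first claim. In particular $\|F_k\|_G\asymp\|F_k\|_{n,G}<\infty$, and any decomposition can be centred by moving constants into $F_j$.

We have $F_k^G(x)=\ip{F_k}{A_{k,x}}_G$, where $A_{k,x}$ has the coefficient function $M_k(z)^{-1}(uK_k^G)(x_k,z)$. Its squared norm is $\int(K_k^G)^2u^\top M_k^{-1}u\,dz$. Now $K_k^G\le C/h$, and $\int K_k^G\,u^\top M_k^{-1}u\,dQ=2$ for every $z$. With Jensen's inequality for the second bound, this gives
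\begin{equation}\label{A}
\int\|A_{k,x}\|_G^2\,Q(dx)\le\frac Ch,\qquad
\int\|A_{k,x}\|_G^4\,Q(dx)\le\frac C{h^2}\int_{G_k}\frac{dz}{\rho_k(z)}\le Cn\delta_n .
\end{equation}
The bilinear form $\int F_k^GF_l^G\,d(Q_n-Q)$ is represented by the centred average of the i.i.d.\ tensors $\gamma(X_i)A_{k,X_i}\otimes A_{l,X_i}$. By \eqref{A}, its squared Hilbert--Schmidt norm has expectation at most $C\delta_n$. So with probability tending to one the form is bounded by $\delta_n^{1/4}\|F_k\|_G\|F_l\|_G$ for all $k,l$, including $k=l$.

For a centred decomposition, (C1) gives $\|F_k^G\|_{L^2(Q)}\le C\|F^G\|_{L^2(Q)}$ for $k\ne j$, and then for $k=j$ by subtraction. Hence
\begin{equation}\label{st3}
\sum_k\|F_k^G\|_{L^2(Q_n)}^2\le C\|F^G\|_{L^2(Q_n)}^2+C\delta_n^{1/4}\sum_k\|F_k\|_G^2 .
\end{equation}
Conditional independence of the $z_k$ gives
\[
\sum_k\big(\|F_k\|_{n,G}^2-\|F_k^G\|_{L^2(Q_n)}^2\big)=\|F\|_{n,G}^2-\|F^G\|_{L^2(Q_n)}^2\ge0 .
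\]
Add this identity to \eqref{st3} and absorb the last term of \eqref{st3} on the left. This proves \eqref{st1}, and \eqref{st2} follows from \eqref{st3}.
\end{proof}

We consider four classes of designs. A set is \emph{star-shaped with respect to a ball} $B$ if it contains $B$ and every segment from one of its points to a point of $B$.
\begin{enumerate}
\item[(D1)] Each $p_k$ is bounded away from zero on $\X_k$. If $\sum_k\phi_k(X_{(k)})=0$ almost surely, with square integrable terms, then every term is almost surely constant.
\item[(D2)] $X$ has a density $p\asymp g=g_1+\dots+g_N$, where $g_\nu:\mathbb R^d\to[0,1]$. For each $\nu$ the sets $\{g_\nu>a\}$, $0\le a<1$, are open and star-shaped with respect to a ball $B_\nu$. The set $\D=\{g>0\}\subset\X$ is connected.
\item[(D3)] $X$ has a bounded density that vanishes outside a connected open set $\D\subset\X$ and is bounded away from zero on compact subsets of $\D$.
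\item[(D4)] $\D$ is open and convex, and $\X$ is the smallest box containing it. The density of $X$ is Lipschitz and bounded away from zero on $\D$, and zero elsewhere. With $\pi_k(t)=P(|X_{(k)}-t|\le h)$,
\begin{equation}\label{enough}
\frac{\log n}{nh}\int_{\X_k}\frac{dt}{\pi_k(t)}\to0,\qquad k=1,\dots,d.
\end{equation}
\end{enumerate}
We write $\D_k$ for the projection of $\D$ on the $k$th axis. A compact interval $J\subset\X_j$ of positive length is \emph{regular} if $p_j$ is bounded away from zero almost everywhere on a neighbourhood of $J$ in $\X_j$. Under (D1) the whole of $\X_j$ is regular. Under (D2)--(D4) every compact interval of positive length in $\D_j$ is regular.

\begin{remark}
A bounded domain with the cone property is a finite union of domains that are star-shaped with respect to balls \citep[Section 1.1.9]{Mazya}. So (D2) holds for every density that is bounded above and below on a bounded Lipschitz domain. It also holds for every log-concave density with bounded support: take $g_1=\min(Cp,1)$ on the interior of the support.

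Condition \eqref{enough} asks for data near the ends of the ranges. It is automatic for $d\le4$, because convexity gives $p_k\ge c\,v^{d-1}$ at distance $v$ from the nearer end. If $p_k\asymp v^\alpha$ near an end, the condition for that end is $\alpha<4$. For $\alpha\ge4$ the window at that end is empty with non-vanishing probability, and the oracle estimator is then undefined there.
\end{remark}

The next two propositions provide cores. They are proved in Appendix \ref{appA}.

\begin{proposition}\label{p1}
\begin{enumerate}
\item[(i)] Under (D1), $(\X,\X)$ is a core and $\rho_k\ge c$.
\item[(ii)] Under (D3), for every compact subset of $\D$ there is a core, not depending on $n$, with $\rho_k\ge c$ and with $\Co$ an open set containing that subset.
\item[(iii)] Under (D4), $(\X,\X)$ is a core and $\tau_{ks}\asymp P(X_{(k)}\in I_{ks})$. For intervals $I\subset I'\subset\X_k$,
\begin{equation}\label{doub}
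P(X_{(k)}\in I)\ge c\,(|I|/|I'|)^d\,P(X_{(k)}\in I').
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proposition}\label{p2}
Assume (D2) and let $J$ be regular. There is a core with $\Co=G$ and $P(G^c)\le Ch^2$ that has the following properties. The interval $G_j$ contains a fixed neighbourhood of $J$ in $\X_j$, on which $\rho_j\ge c$. For $k\ne j$, $t\in G_k$ and every interval $W$ of length at most $4h$,
\begin{equation}\label{trace}
h\rho_k(t)\ge c\min\big\{P(G\cap\{x_j\in W,\,x_k<t\}),\ P(G\cap\{x_j\in W,\,x_k>t\})\big\}.
\end{equation}
\end{proposition}

\section{Asymptotic properties of the estimator}\label{s4}

We add one assumption on model \eqref{model}.
\begin{enumerate}
\item[(A3)] Each $m_k$ is twice continuously differentiable on $\X_k$, and $\E[|\varepsilon_i|^q\mid X_i]\le C$ for some $q>2$.
\end{enumerate}
Let $\omega$ be the largest of the moduli of continuity of the $m_k''$. With densities extended by zero, put
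\[
\Omega(h)=h+\max_{k\ne l}\sup_{|v|\le2h}\iint|p_{kl}(x+v,y)-p_{kl}(x,y)|\,dx\,dy .
\]
Translation is continuous in $L^1$, so $\Omega(h)\to0$ for every design. For log-concave $p$ we have $\Omega(h)=O(h)$, because $p$ is bounded and unimodal on lines. If $p$ is H\"older of order $\alpha\le1$ on a Lipschitz domain and zero elsewhere, then $\Omega(h)=O(h^\alpha)$. Indeed, a set that is star-shaped with respect to a ball and its translate by a vector of length $v$ both contain a copy of the set scaled by $1-Cv$.

In the theorems below it is part of the assertion that, with probability tending to one, $\Delta_j$ is defined on the set in question and is the same for all minimisers.

\begin{theorem}\label{t1}
Assume (A1)--(A3) and either (D1) or (D2). Put $\Lambda_n=1$ in the first case and $\Lambda_n=\sqrt{\log n}$ in the second. For every regular interval $J$,
\begin{equation}\label{rate}
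\sup_{t\in J}|\Delta_j(t)|=O_P\Big(h^2\omega(h)+\Lambda_nh^2\Omega(h)^{1/2}+\Lambda_nn^{-1/2}h^{-1/q}\Big).
\end{equation}
This is $o_P(n^{-2/5})$ under (D1), and also under (D2) if $\Omega(h)\log n\to0$. At a fixed point $t$ the factor $h^{-1/q}$ can be omitted. For errors that are uniformly sub-Gaussian given the design, it can be replaced by $\sqrt{\log n}$.
\end{theorem}

For example, on a Lipschitz domain with Lipschitz $p$ and $m_k''$, the pointwise remainder is $O_P(\sqrt{\log n/n})$. For bounded errors the uniform remainder is then $O_P(n^{-1/2}\log n)$. On a cube with a smooth positive density, we do not improve the stochastic part of the remainder in \citet{JLMP}.

For a general support, define the exceptional set
\[
N_j=\{x_j:\ x\in\overline\D,\ x_k\text{ is an end point of }\D_k\text{ for some }k\ne j\}.
\]
If every coordinate attains its maximum and its minimum on $\overline\D$ at single points, then $N_j$ has at most $2(d-1)$ elements.

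\begin{theorem}\label{t2}
Assume (A1)--(A3) and (D3). For every compact interval $J\subset\D_j\setminus N_j$ of positive length,
\[
\sup_{t\in J}|\Delta_j(t)|=o_P(n^{-2/5}).
\]
\end{theorem}

Take for instance the uniform law on the cusp $\{0<x_1<1,\ |x_2-x_1|<x_1^2/2\}$. Here $N_1=\{0,1\}$, so every compact interval in $\D_1$ is covered. For a smooth bump $\phi$ supported in $[1,2]$, the norm of $\phi(x_1/a)-\phi(x_2/a)$ is $O(a)$ times that of $\phi(x_1/a)$. So the additive functions are not closed in $L^2(P)$. We do not know whether $N_j$ can be omitted under (D3) alone.

\begin{corollary}\label{cor}
Suppose that the assumptions of Theorem \ref{t1} hold with $\Lambda_n^2\Omega(h)\to0$, or that those of Theorem \ref{t2} hold. Then there are random constants $c_n$ such that
\[
\sup_{t\in J}\big|\hat m_j(t)-m_j(t)-\beta_j(t)-v_j(t)-c_n\big|=o_P(n^{-2/5}),
\]
where $\beta_j(t)=\frac12m_j''(t)\ip{w_t}{(x_j-t)^2}_n$ and $v_j(t)=\ip{w_t}\varepsilon_n$.
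\end{corollary}

This follows from Taylor's formula, because $w_t$ reproduces linear functions and $\ip{|w_t|}1_n\le C$ by \eqref{weights} below.

\begin{remark}
The case (D1) with $J=\X_j$ contains the setting of Theorem 1 of \citet{HMM}, without continuity of the $p_{kl}$ and with any $q>2$ in place of $q=5/2$. Kernels that are only continuous are covered by Remark \ref{cont}. Their norming is $\int\hat m_j\hat p_j=0$, where $\hat p_j(t)=\int K_j(x_j,t)\,dP_n$. Under it one can take $c_n=-\int(m_j+\beta_j+v_j)\hat p_j$.

Our statement departs from theirs in three details. The constant includes $\int m_j\hat p_j$, which is in general of order $h^2$. The term $v_j$ has local linear weights rather than Nadaraya--Watson weights, which matters at the boundary. Finally, (D1) makes identifiability explicit. This is necessary: the uniform law on $\{x\in[-1,1]^4:\sum_kx_k=0\}$ has positive marginal densities and continuous bivariate densities, but does not identify the components.
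\end{remark}

Where $p_j$ vanishes, the remainder must be compared with the local standard error of the oracle. Under (D4), and for conditional variances bounded below, this has the order
\[
\sigma_j(t)=(n\pi_j(t))^{-1/2}.
\]
We call an end point $e_j$ of $\X_j$ \emph{tied} if there are $k\ne j$ and an end point $e_k$ of $\X_k$ such that
\[
c\,|x_j-e_j|\le|x_k-e_k|\le C\,|x_j-e_j|\qquad\text{for all }x\in\D .
\]

\begin{theorem}\label{t3}
Assume (A1)--(A3) and (D4), and centre $\Delta_j$ on a fixed compact interval $J\subset\D_j$ of positive length.
\begin{enumerate}
\item[(i)] Let $a_n\to\infty$, and let $T_n$ be the set of $t\in\X_j$ at distance at least $a_nh$ from every tied end point. Then
\[
\sup_{t\in T_n}|\Delta_j(t)|/\sigma_j(t)=o_P(1).
\]
\item[(ii)] Suppose that $\E[\varepsilon_i^2\mid X_i]\ge c$. If $e_j$ is tied and $t_n\in\X_j$ satisfies $|t_n-e_j|=O(h)$, then for some $c'>0$,
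\[
\liminf_{n\to\infty}\ \mathbb P\big(|\Delta_j(t_n)|\ge c'\sigma_j(t_n)\big)>0 .
\]
\end{enumerate}
For such errors, therefore, $\sup_{\X_j}|\Delta_j|/\sigma_j=o_P(1)$ if and only if neither end point of $\X_j$ is tied.
\end{theorem}

Boxes, ellipsoids, the standard simplex and the triangle $\{0<x_1<x_2<1\}$ have no tied end points. For the triangle with vertices $(0,0)$, $(2,1)$, $(1,2)$, the end point $0$ is tied. At a tied end point, the normalised indicators of $\{|x_j-e_j|\le a\}$ and $\{|x_k-e_k|\le Ca\}$ tend weakly to zero as $a\to0$ but stay correlated. So the conditional expectation operator is not compact. By part (i), the oracle property still holds outside a shrinking neighbourhood of that point.

\medskip
We now turn to the proofs. Fix a core and work on the events of Lemma \ref{stab}. By Bernstein's inequality, for any non-random family of polynomially many sets $A$, with probability tending to one,
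\begin{equation}\label{bern}
P_n(A)\le2P(A)+Cn^{-1}\log n\qquad\text{for all }A\text{ in the family}.
\end{equation}
We apply this to sets defined by the core, its cells and their neighbourhoods, and intersect the events without further mention.

We first approximate $m_k$ in $\Hs_k$ in a way that does not involve the design. Extend $m_k$ to a $C^2$ function whose second derivative is constant on either side of $\X_k$. Let $f_k^\circ(z)$ minimise $\int_{\mathbb R}\{m_k(x)-f^\top u(x,z)\}^2\kappa_h(x-z)\,dx$ over $f\in\mathbb R^2$, and let $F_k^\circ$ be the corresponding element of $\Hs_k$. The residual $r_k(x,z)=m_k(x)-f_k^\circ(z)^\top u(x,z)$ satisfies
\begin{equation}\label{orth}
\int_{\mathbb R}r_k(x,z)\,u(x,z)\,\kappa_h(x-z)\,dx=0 .
\end{equation}
Let $\chi$ be the monic quadratic that is orthogonal to linear functions in $L^2(\kappa)$. For $|x-z|\le h$, Taylor's formula gives
\[
r_k(x,z)=\tfrac12h^2m_k''(x)\,\chi\big((x-z)/h\big)+O(h^2\omega(h)).
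\]
We regard $r_k(x_k,z_k)$ as an element of $\Hs$ and put $r=\sum_kr_k$. Since $\int\chi\kappa=0$,
\begin{equation}\label{rb}
|r_k|\le Ch^2,\qquad|\bar r_k(x)|\le Ch^2\big(\omega(h)+\one\{\operatorname{dist}(x_k,\partial\X_k)\le h\}\big).
\end{equation}

The residual has size $h^2$, but its projection is smaller. That regularity of the design reduces the bias due to nuisance components was observed for least squares by \citet[Section 3.3]{Wahl}. Here only $L^1$ regularity is needed. Define $\Omega_\Co$ as $\Omega$, using the bivariate densities of $P$ restricted to $\Co$. Note that $\Omega_\Co(h)\le\Omega(h)+2P(\Co^c)$.

\begin{lemma}\label{bias}
With a constant $C_0$ that does not depend on the core,
\[
\|\Pi r\|_n\le C_0h^2P(\Co^c)^{1/2}+O_P\big(h^2\Omega_\Co(h)^{1/2}\big).
\]
\end{lemma}

\begin{proof}
We bound $\ip Fr_n$ for $F\in\Hs_{add}$ with $\|F\|_n\le1$. If $x\in\Co$ and $z\notin G$, then on the support of $\mu_n$ some $x_k$ is within $h$ of $\partial G_k$. So the complement of $\Co\times G$ has $\mu_n$-measure at most $2P(\Co^c)+Ch$. By \eqref{rb}, it contributes at most $C_0h^2P(\Co^c)^{1/2}+Ch^{5/2}$. By \eqref{st1}, it remains to bound $\ip{F_l}{r_k}_{n,G}$ for $\|F_l\|_G\le1$.

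As a functional of $F_l$, this is an average of i.i.d.\ functionals with norms at most $Ch^2\gamma(X_i)\|A_{l,X_i}\|_G$. By \eqref{A}, it differs from its mean $\ip{F_l}{r_k}_G$ by $O_P(h^2(nh)^{-1/2})=o_P(h^{5/2})$ in norm.

Let $\tilde Q$ be $Q$ divided by $\int_{G_k}\kappa_h(x_k-v)\,dv$. Then $\tilde Q\asymp Q$. Also, $\tilde Q$ agrees with $P$ on $\Co$ except within distance $h$ of $\partial G$. So the marginal densities of $\tilde Q$ change by at most $C\Omega_\Co(h)$ in $L^1$ when one argument is shifted by at most $2h$.

For $l\ne k$, let $\varphi(x,y)$ be the density of $(x_k,x_l)$ under $\tilde Q$. By \eqref{orth},
\[
\ip{F_l}{r_k}_G=\int_{G_k}\iint F_l^G(y)\{\varphi(x,y)-\varphi(z,y)\}\,r_k(x,z)\,\kappa_h(x-z)\,dx\,dy\,dz .
\]
Use $|a-b|\le(a+b)^{1/2}|a-b|^{1/2}$ for $a,b\ge0$, and the Cauchy--Schwarz inequality. The resulting bound is $Ch^2\|F_l^G\|_{L^2(Q)}\Omega_\Co(h)^{1/2}\le Ch^2\Omega_\Co(h)^{1/2}$.

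For $l=k$, let $\varphi$ be the density of $x_k$ under $\tilde Q$, and put
\[
\bar\varphi(z)=\int\varphi(x)\kappa_h(x-z)\,dx,\qquad D(z)=\int|\varphi(x)-\bar\varphi(z)|\,\kappa_h(x-z)\,dx .
\]
Then $\int D\le C\Omega_\Co(h)$ and $M_k(z)=\int uu^\top\varphi(x)\kappa_h(x-z)\,dx$. We claim that for all $f\in\mathbb R^2$,
\[
\Big|\int f^\top u\;r_k\,\varphi(x)\kappa_h(x-z)\,dx\Big|\le Ch^2D(z)^{1/2}\big(f^\top M_k(z)f\big)^{1/2}.
\]
Fix a small $\epsilon>0$. If $D\ge\epsilon\bar\varphi$, the claim follows from the Cauchy--Schwarz inequality. If $D<\epsilon\bar\varphi$, then $\rho_k\ge c\bar\varphi-CD\ge c\bar\varphi/2$. By \eqref{orth} we may replace $\varphi(x)$ by $\varphi(x)-\bar\varphi(z)$ on the left. This gives the bound $Ch^2|f|D\le Ch^2|f|\rho_k^{1/2}D^{1/2}$, and the claim follows again. Take $f=f_k(z)$ and integrate over $z$ to finish the proof.
\end{proof}

For a cell $I=I_{js}$, its \emph{window} is the set $W$ of points of $\X_j$ within distance $h$ of $I$. Put $\pi_W=P(X_{(j)}\in W)$. We always have $\tau_{js}\le C\pi_W$, and so $P_n(x_j\in W)\le C\pi_W$ by (C2) and \eqref{bern}. For a function $w(x)$ and a centred decomposition of $F$, put
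\[
L_w(F)=\ip w{F_{-j}}_n .
\]
Let $\Gamma_W$ be the smallest constant such that $|L_w(F)|\le\Gamma_W\|F\|_n$ for all centred decompositions and all $w$ with $|w|\le\one\{x_j\in W\}$. If $\Gamma_W<\infty$, then $L_w(F)$ does not depend on the centred decomposition, and $L_w$ is a bounded linear functional on $\Hs_{add}$.

Since $Y=m_0+\sum_kF_k^\circ+r+\varepsilon$, we have $\hat F=m_0+\sum_kF_k^\circ+\Pi(r+\varepsilon)$. After subtraction of constants, the functions $\hat F_k-F_k^\circ$ form a centred decomposition of $\Pi(r+\varepsilon)$. By \eqref{back}, $\hat m_j(t)-\tilde m_j(t)$ therefore differs by a constant from
\begin{equation}\label{R}
R(t)=\ip{w_t}{r_{-j}}_n-L_{w_t}(\Pi r)-L_{w_t}(\Pi\varepsilon).
\end{equation}
Thus $\Delta_j=R-|J|^{-1}\int_JR$. Finiteness of the relevant $\Gamma_W$ will give the asserted uniqueness.

\begin{lemma}\label{local}
For the cells $I=I_{js}$ with $\tau_{js}\ge c\pi_W$ and $\Gamma_W<\infty$,
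\[
\sup_{t\in I}|R(t)|\le Ch^2\big(\omega(h)+h\pi_W^{-1/2}\big)+C\,\frac{\Gamma_W}{\pi_W}\big(\|\Pi r\|_n+n^{-1/2}\xi_W\big),
\]
where $\xi_W\ge0$ and $\E[\xi_W^q\mid X_1,\dots,X_n]\le1$. For sub-Gaussian errors, the conditional $L^{q'}$ norm of $\xi_W$ is at most $C\sqrt{q'}$ for all $q'\ge2$.
\end{lemma}

\begin{proof}
On $I$, the smallest eigenvalue of $\hat M_j\ge M_j/2$ is at least $c\pi_W/h$, and $\hat M_j$ is Lipschitz with constant $C\pi_W/h^2$. Hence $w_t$ is Lipschitz in $t$, and
\begin{equation}\label{weights}
|w_t|\le C\pi_W^{-1}\one\{x_j\in W\},\qquad h|\partial_tw_t|\le C\pi_W^{-1}\one\{x_j\in W\}.
\end{equation}
For $k\ne j$, the set $\{x_j\in W,\ \operatorname{dist}(x_k,\partial\X_k)\le h\}$ has empirical mass at most $C\min(\pi_W,h^2)\le Ch\pi_W^{1/2}$. With \eqref{rb}, this bounds the first term of \eqref{R}. The second term is bounded by the definition of $\Gamma_W$.

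Let $w$ depend only on the design, with $|w|\le\one\{x_j\in W\}$, and let $\psi\in\Hs_{add}$ represent $L_w$. Then
\begin{equation}\label{riesz}
L_w(\Pi\varepsilon)=\ip\psi\varepsilon_n=\frac1n\sum_{i=1}^n\bar\psi(X_i)\varepsilon_i,\qquad\|\bar\psi\|_n\le\|\psi\|_n\le\Gamma_W .
\end{equation}
By the inequalities of Marcinkiewicz--Zygmund and Minkowski, the conditional $L^q$ norm of this sum is at most $Cn^{-1/2}\|\bar\psi\|_n$. For sub-Gaussian errors its $L^{q'}$ norm is at most $C\sqrt{q'}\,n^{-1/2}\|\bar\psi\|_n$. For $V(t)=L_{w_t}(\Pi\varepsilon)$ we have
\[
\sup_I|V|\le|I|^{-1}\int_I|V|+\int_I|V'|,\qquad V'(t)=L_{\partial_tw_t}(\Pi\varepsilon).
\]
Minkowski's inequality and \eqref{weights} complete the proof.
\end{proof}

It remains to bound $\Gamma_W$. For a given window $W$ and $k\ne j$, let $\pi_{ks}$ and $\hat\pi_{ks}$ be the masses of $\Co\cap\{x_j\in W,\ x_k\in I_{ks}\}$ under $P$ and $P_n$.

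\begin{lemma}\label{cells}
For $|w|\le\one\{x_j\in W\}$, $k\ne j$ and any set $S$ of cell indices,
\[
\ip w{F_k}_{n,G}^2\le C\|F_k\|_G^2\Big\{\sum_{s\in S}\hat\pi_{ks}+\sum_{s\notin S}\frac{\pi_{ks}^2}{\tau_{ks}}+\frac{\delta_n\log^2n}n\Big\}.
\]
\end{lemma}

\begin{proof}
The inner product equals $\int wF_k^G\,dQ_n$. On the cells with $s\in S$, use the Cauchy--Schwarz inequality and $\|F_k^G\|_{L^2(Q_n)}\le C\|F_k\|_G$. For $x_k\in I_{ks}$,
\[
F_k^G(x)^2\le\frac Ch\int_{I_{ks}^+}|f_k|^2\le\frac C{\tau_{ks}}\int_{I_{ks}^+}f_k^\top M_kf_k .
\]
The sets $I_{ks}^+$ have bounded overlap. So the other cells contribute at most $C\|F_k\|_G(\sum_{s\notin S}\hat\pi_{ks}^2/\tau_{ks})^{1/2}$ to the inner product. Now apply \eqref{bern}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Use the core of Proposition \ref{p1}(i) or of Proposition \ref{p2}. The cells that meet $J$ have $\tau_{js}\asymp\pi_W\asymp h$. We claim that, uniformly over these cells,
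\begin{equation}\label{Gam}
\Gamma_W\le C\Lambda_nh .
\end{equation}
By (A2), $\pi_{ks}\le C_1h^2$ for a constant $C_1$. Under (D1) we have $\tau_{ks}\ge ch$, and there are $O(1/h)$ cells. So \eqref{Gam} follows from Lemma \ref{cells} with $S=\emptyset$, and \eqref{st1}.

Now assume (D2). With $\mathcal B$ the complement of $G\times G$,
\begin{equation}\label{split}
L_w(F)=\sum_{k\ne j}\ip w{F_k}_{n,G}+\ip{w\one_{\mathcal B}}{F-F_j}_n .
\end{equation}
The last term involves only $F$ and $F_j$, so the other components need not be controlled outside the core. On the support of $\mu_n$, $x_j\in W$ forces $x_j$ and $z_j$ into the neighbourhood of $J$ given by Proposition \ref{p2}. If also $(x,z)\in\mathcal B$, then $x\notin G$ or some $x_k$, $k\ne j$, is within $h$ of $\partial G_k$. Hence $\|w\one_{\mathcal B}\|_n^2\le Ch^2$. On that neighbourhood $\hat M_j$ is bounded and $\rho_j\ge c$. It follows that
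\[
\|F_j\one\{x_j\in W\}\|_n\le C\|F_j\|_G\le C\|F\|_n .
\]
So the last term of \eqref{split} is at most $Ch\|F\|_n$.

For the other terms, fix $k\ne j$ and put
\[
\Sigma_s^-=\sum_{s'\le s}\pi_{ks'},\qquad\Sigma_s^+=\sum_{s'\ge s}\pi_{ks'},\qquad\Sigma_s=\min(\Sigma_s^-,\Sigma_s^+),\qquad S=\{s:\Sigma_s\le4C_1h^2\}.
\]
Then $\sum_{s\in S}\pi_{ks}\le8C_1h^2$, and $\sum_{s\in S}\hat\pi_{ks}\le Ch^2$ by \eqref{bern}. The set $I_{ks}^+$ lies in the union of $I_{ks}$ and its neighbours. So for $s\notin S$, \eqref{trace} gives $\tau_{ks}\ge c(\Sigma_s-2C_1h^2)\ge c\Sigma_s/2$. Consequently
\[
\sum_{s\notin S}\frac{\pi_{ks}^2}{\tau_{ks}}\le Ch^2\sum_{s\notin S}\Big(\frac{\pi_{ks}}{\Sigma_s^-}+\frac{\pi_{ks}}{\Sigma_s^+}\Big)\le Ch^2\log n .
\]
For the last step, $\pi_{ks}/\Sigma_s^-\le\log(\Sigma_s^-/\Sigma_{s-1}^-)$, and these logarithms telescope between values in $[3C_1h^2,1]$. The sum with $\Sigma_s^+$ is symmetric. Lemma \ref{cells} and \eqref{st1} now give \eqref{Gam}.

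In both cases Lemma \ref{bias} gives $\|\Pi r\|_n=O_P(h^2\Omega(h)^{1/2})$. There are $O(1/h)$ windows, so $\max_W\xi_W=O_P(h^{-1/q})$. For sub-Gaussian errors, $q'=\log n$ gives $\max_W\xi_W=O_P(\sqrt{\log n})$. A single $\xi_W$ and the average of the $\xi_W$ are $O_P(1)$. All claims now follow from Lemma \ref{local}.
\end{proof}

\begin{remark}\label{cont}
Under (D1), the bound $o_P(n^{-2/5})$ also holds if $\kappa$ is only continuous. The Lipschitz property was used twice. In Lemma \ref{stab} it suffices that $M_{n,k}\asymp M_k$, which follows from counting the observations in intervals of length $\epsilon h$. In Lemma \ref{local}, use instead a grid of mesh $\theta h$. On the grid, $\max|V|=O_P(n^{-1/2}(\theta h)^{-1/q})$. Between grid points, $V$ varies by at most $\epsilon(\theta)h^{-1}\Gamma_W\|\Pi\varepsilon\|_n$, where $\epsilon(\theta)\to0$ as $\theta\to0$. By \eqref{st1} and \eqref{A}, $\|\Pi\varepsilon\|_n=O_P((nh)^{-1/2})$. Let $n\to\infty$ and then $\theta\to0$.
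\end{remark}

\begin{proof}[Proof of Theorem \ref{t2}]
For a core from Proposition \ref{p1}(ii), $\Omega_\Co(h)\to0$. The mass $P(\Co^c)$ can be made arbitrarily small, and $\Pi r$ does not depend on the core. So Lemma \ref{bias} gives $\|\Pi r\|_n=o_P(h^2)$.

The set $N_j$ is compact. Choose a compact neighbourhood $J'\subset\D_j\setminus N_j$ of $J$. For every $k$, the projection of $\overline\D\cap\{x_j\in J'\}$ on the $k$th axis is a compact subset of $\D_k$. Fix a core for which these projections lie in the interiors of the $G_k$. For the window $W$ of a cell that meets $J$, every observation with $X_{ij}\in W$ has $X_{ik}\in G_k$ at distance more than $h$ from $\partial G_k$. Thus $\bar F_k(X_i)=F_k^G(X_i)$, whether or not $X_i\in\Co$. For $k\ne j$ and $|w|\le\one\{x_j\in W\}$, we obtain from (A2), \eqref{bern} and $\rho_k\ge c$ that
\[
|\ip w{F_k}_n|\le Ch^2\sum_s\sup_{I_{ks}}|F_k^G|\le Ch^{3/2}\sum_s\Big(\int_{I_{ks}^+}|f_k|^2\Big)^{1/2}\le Ch\|F_k\|_G .
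\]
So $\Gamma_W\le Ch$ by \eqref{st1}. Also $\tau_{js}\asymp\pi_W\asymp h$ and $n^{-1/2}\max_W\xi_W=O_P(n^{-1/2}h^{-1/q})=o_P(h^2)$. Lemma \ref{local} gives the result.
\end{proof}

The last theorem needs one more geometric fact, which is proved in Appendix \ref{appB}. Use the core $(\X,\X)$. The \emph{rank} $\rk(I)\ge1$ of a cell is its position counted from the nearer end of its axis. For the window $W$ of a cell $I$ of $\X_j$, put
\[
\eta_W=\sum_{k\ne j}\sum_sP(X_{(k)}\in I_{ks}\mid X_{(j)}\in W)\,P(X_{(j)}\in W\mid X_{(k)}\in I_{ks}).
\]

\begin{proposition}\label{p3}
Under (D4), $\eta_W\le C\log(2+\rk(I))/\rk(I)$. For the cell of any fixed rank at an end point that is not tied, $\eta_W\to0$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{t3}]
(i) By Proposition \ref{p1}(iii), every cell $I=I_{js}$ satisfies $\tau_{js}\asymp\pi_W\asymp\pi_j(t)$ for $t\in I$. Lemma \ref{cells} with $S=\emptyset$ and \eqref{st1} give
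\[
\theta_W:=\frac{\Gamma_W^2}{\pi_W}\le C\eta_W+\frac{C\delta_n\log^2n}{n\pi_W}.
\]
The last term, summed over all windows, is at most $C\delta_n^2\log^2n\to0$. The series $\sum_{v\ge1}(\log(2+v)/v)^{q/2}$ converges because $q>2$. At a tied end point, a cell of fixed rank eventually misses $T_n$. So Proposition \ref{p3} and dominated convergence give $\sum\theta_W^{q/2}\to0$, where the sum is over the cells that meet $T_n$. Over these cells it follows that $\max\theta_W\to0$ and $\max\theta_W^{1/2}\xi_W=o_P(1)$.

Since $\Omega(h)=O(h)$, Lemma \ref{bias} gives $\|\Pi r\|_n=O_P(n^{-1/2})$. By Lemma \ref{local} and $\pi_W\le Ch$,
\[
\sup_I\frac{|R|}{\sigma_j}\le C\big(\omega(h)+h^{1/2}\big)+C\theta_W^{1/2}\big(n^{1/2}\|\Pi r\|_n+\xi_W\big).
\]
Hence $\sup_{T_n}|R|/\sigma_j=o_P(1)$. In particular, the mean of $R$ over $J$ is $o_P(n^{-2/5})$. Since $\sigma_j\ge cn^{-2/5}$, this proves (i). It also shows that it suffices to prove (ii) for $R$.

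(ii) Write $w=w_{t_n}$ and $\pi=\pi_j(t_n)$, and let $\psi\in\Hs_{add}$ represent $L_w$. By \eqref{weights}, $\|w\|_n\le C\pi^{-1/2}$. Let $e_j$ be tied to $e_k$. Every observation with $w(X_i)\ne0$ has $|X_{ik}-e_k|\le C_2h$, for a constant $C_2$. So $F=\one\{|z_k-e_k|\le(C_2+1)h\}\in\Hs_k$ satisfies $\ip wF_n=1$. By the other inequality in the definition of a tie, and by \eqref{doub},
\[
\|F\|_G^2\le P(|X_{(j)}-e_j|\le Ch)\le C\pi .
\]
Centring moves the constant $\|F\|_G^2=o(1)$ into the $j$th component. Hence $L_w(F)=1-o(1)$, while $\|F\|_n^2\le C\pi$. We conclude that
\begin{equation}\label{low}
\|\psi\|_n\ge c\pi^{-1/2}\ge c\|w\|_n .
\end{equation}
The errors enter only through $\bar\psi$, so we need the same bound for $\bar\psi$. Take a centred decomposition of $\psi$. By \eqref{st2},
\[
\|\psi\|_n^2=L_w(\psi)\le\|w\|_n\sum_{k\ne j}\|\bar\psi_k\|_n\le C\|w\|_n\big(\|\bar\psi\|_n+\delta_n^{1/8}\|\psi\|_n\big).
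\]
Together with \eqref{low}, this gives $\|\bar\psi\|_n\ge c\pi^{-1/2}$.

By \eqref{R} and \eqref{riesz}, $R(t_n)=b_n-n^{-1}\sum_i\bar\psi(X_i)\varepsilon_i$, where $b_n$ depends only on the design. Given the design, the second moment of $R(t_n)$ is at least $b_n^2+c\|\bar\psi\|_n^2/n\ge c\sigma_j(t_n)^2$. Its $L^q$ norm is at most $|b_n|+Cn^{-1/2}\|\bar\psi\|_n$, and so at most a constant times its $L^2$ norm. The Paley--Zygmund inequality now gives (ii).
\end{proof}

\appendix
\section{Proofs of Propositions \ref{p1} and \ref{p2}}\label{appA}

We use the following theorem of \citet{Bog}; see \citet[Lemma III.3.1]{Galdi}. Let $\mathcal O\subset\mathbb R^d$ be bounded, open and star-shaped with respect to a ball. Every $\phi\in L^2(\mathcal O)$ with integral zero equals $\operatorname{div}v$ for some $v\in H_0^1(\mathcal O)^d$ with $\|\nabla v\|_{L^2}\le C\|\phi\|_{L^2}$. The constant depends only on $d$ and on an upper bound for the ratio of the diameter of $\mathcal O$ to the radius of the ball.

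In the plane, closedness of sums of ridge functions on Lipschitz domains is known from tomography \citep{PSS,Boman}. We need a bound that is uniform when the domain is cut by a box.

\begin{lemma}\label{necas}
Let $g$ be as in (D2). There are a compact set $\mathcal K\subset\D$ and a constant $C$ such that, for every box $G$ with $\mathcal K$ in its interior and every $\phi=\sum_k\phi_k(x_k)$ with $\int_G\phi_k^2\,g<\infty$,
\[
\sum_k\min_a\int_G(\phi_k-a)^2g\le C\int_G\phi^2g .
\]
\end{lemma}

\begin{proof}
Shrink the balls $B_\nu$ so that their closures lie in $\D$. Let $\mathcal K$ consist of these closures and of one closed ball in each non-empty set $\{g_\nu>0\}\cap\{g_{\nu'}>0\}$.

For $0<a<1$, the set $\mathcal O=\{g_\nu>a\}\cap\operatorname{int}G$ is star-shaped with respect to $B_\nu$. Let $\tilde\phi_k$ be $\phi_k$ minus its mean on $\mathcal O$, and write $\tilde\phi_k=\operatorname{div}v$ as above. For $l\ne l'$, a function of $x_l$ in $L^2(\mathcal O)$ is orthogonal to the $l'$th partial derivative of any element of $H_0^1(\mathcal O)$. Therefore
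\[
\int_{\mathcal O}\tilde\phi_k^2=\int_{\mathcal O}\phi_k\,\partial_kv_k=\int_{\mathcal O}\phi\,\partial_kv_k\le C\|\phi\|_{L^2(\mathcal O)}\|\tilde\phi_k\|_{L^2(\mathcal O)} .
\]
At the cost of a constant, the mean on $\mathcal O$ can be replaced by the mean $a_{k\nu}$ of $\phi_k$ on $B_\nu$. Integration over $a$ gives
\[
\int_G(\phi_k-a_{k\nu})^2g_\nu\le C\int_G\phi^2g_\nu .
\]
On the ball chosen in an overlap, $g_\nu$ and $g_{\nu'}$ are bounded below, by lower semicontinuity. So $(a_{k\nu}-a_{k\nu'})^2\le C\int_G\phi^2g$ for overlapping pairs, and for all pairs because $\D$ is connected. Now sum over $\nu$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p1}]
If the marginal densities of $Q$ are bounded below on the $G_k$, then $\rho_k\ge c$ and $\delta_n=O(1/(nh^2))$. So (C2) holds in that case.

(i) It remains to check (C1). On the product of the spaces of centred functions in $L^2(p_k)$, the quadratic form $\int(\sum_k\phi_k)^2dP$ is given by the identity plus a Hilbert--Schmidt operator, because the kernels $p_{kl}/(p_kp_l)$ are bounded. This sum is non-negative, and it is injective by (D1). By the Fredholm alternative it is bounded below. This is the classical argument, see \citet[Appendix A.4]{BKRW}.

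(ii) Cover the compact set by a connected finite union $\Co$ of open cubes whose closures lie in $\D$. Let $G$ be the smallest closed box containing $\Co$. The density is bounded above and below on $\Co$, so the marginal densities of $Q$ are bounded below on the $G_k$. Lemma \ref{necas}, with the indicators of the cubes as the $g_\nu$, gives (C1).

(iii) We may take $I\ne I'$ closed. The increasing affine map from $I'$ onto $I$ has a fixed point in $I$. Choose $y\in\overline\D$ with this point as its $k$th coordinate. The homothety with centre $y$ and ratio $|I|/|I'|$ maps $\D\cap\{x_k\in I'\}$ into $\D\cap\{x_k\in I\}$. This proves \eqref{doub}.

For a unit vector $v$, we have $|v^\top u(x,z)|\ge c$ on a subinterval of $\X_k\cap[z-h/2,z+h/2]$ of length $ch$. With \eqref{doub}, this shows $h\rho_k(z)\asymp\pi_k(z)$, and then $\tau_{ks}\asymp P(X_{(k)}\in I_{ks})$. So \eqref{enough} implies (C2). Lemma \ref{necas} gives (C1).
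\end{proof}

\begin{proof}[Proof of Proposition \ref{p2}]
Among the closed boxes in $\prod_k\overline{\D}_k$, let $G$ maximise
\[
\int_Gg-h^2\sum_k|G_k| .
\]
Comparison with the full box gives $P(G^c)\le Ch^2$. So the ends of $G_k$ converge to those of $\D_k=(e_k^-,e_k^+)$, and every compact subset of $\D$ eventually lies in the interior of $G$. Lemma \ref{necas} gives (C1).

Let $\lambda_k(t)$ be the integral of $g$ over the slice $G\cap\{x_k=t\}$. Shrink the balls $B_\nu$ as above, and choose $\zeta>0$ such that their $k$th coordinates lie in $[e_k^-+2\zeta,e_k^+-2\zeta]$ for all $k$. A tube around a suitable path in $\D$ shows that $\lambda_k\ge c$ on the middle part $[e_k^-+\zeta/2,e_k^+-\zeta/2]$. We treat the left end of $G_k$; the right end is symmetric. We claim that for $t\in G_k$ with $t\le e_k^-+\zeta$,
\begin{equation}\label{slices}
\lambda_k(t')\le C\lambda_k(t)\quad(t'<t),\qquad
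\int_{G\cap\{x_j=v,\ x_k<t\}}g\le C\lambda_k(t)\quad(k\ne j,\ v\in\mathbb R).
\end{equation}
It suffices to prove this for each $g_\nu$. For $y\in B_\nu$, consider the central projection
\[
T(x)=y+\theta(x-y),\qquad\theta=\frac{y_k-t}{y_k-x_k}\in[1/2,1].
\]
It maps $G\cap\{x_k<t\}$ into $G\cap\{x_k=t\}$, and $g_\nu(T(x))\ge g_\nu(x)$ because the level sets are star-shaped. On $\{x_k=t'\}$ it is a homothety with ratio at least $1/2$. This gives the first inequality. For the second, choose $y$ with $|y_j-v|\ge c$. Then $T$ is injective on $G\cap\{x_j=v,\ x_k<t\}$, and its Jacobian there is $\theta^{d-1}|y_j-v|/(y_k-x_k)\ge c$. This proves \eqref{slices}.

Let $e$ be the left end of $G_k$. Moving it to $t$ cannot increase the objective, so $\int_e^t\lambda_k\ge h^2(t-e)$. By \eqref{slices}, $\lambda_k(t)\ge ch^2$ for $e<t\le e_k^-+\zeta$. Hence every $z\in G_k$ is an end point of an interval of length $h/2$ in $G_k$ inside which $\lambda_k\ge c\max\{\lambda_k(z),h^2\}$. The marginal density of $Q$ is comparable to $\lambda_k$, and so
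\[
\rho_k(z)\ge c\max\{\lambda_k(z),h^2\}.
\]
This gives $\delta_n\le C/(nh^4)=O(h)$, and therefore (C2). Near the ends, \eqref{trace} follows by integrating the second inequality of \eqref{slices} over $v\in W$. In the middle part it follows from $\rho_k\ge c$ and $P(X_{(j)}\in W)\le Ch$.

Finally, let $J'$ be a closed interval that is a neighbourhood of $J$ in $\X_j$ and on which $p_j\ge c$ almost everywhere. Then $J'\subset\overline\D_j$. Since $g$ is bounded, its integral over $x_{-j}\in\prod_{k\ne j}G_k$ is at least $c-o(1)>h^2$ for almost every $x_j\in J'$. For large $n$, $G_j$ meets $J'$. If it did not contain $J'$, replacing it by $G_j\cup J'$ would increase the objective. So $J'\subset G_j$ and $\lambda_j\ge c$ almost everywhere on $J'$. Hence $\rho_j\ge c$ on $J'$.
\end{proof}

\section{Proof of Proposition \ref{p3}}\label{appB}

Fix $k\ne j$ and let $\eta$ be the corresponding term of $\eta_W$. Let $\ell$ be the width of $\D\cap\{x_j\in W\}$ in direction $k$. Let $\ell_s$ be the width of $\D\cap\{x_k\in I_{ks}\}$ in direction $j$.

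A convex body contains the cones that join any of its sections to its two extreme points in the perpendicular direction. So its volume is at least $1/d$ times its width times the area of the section. It follows that
\[
P(X_{(k)}\in I_{ks}\mid X_{(j)}\in W)\le Ch/\ell,\qquad P(X_{(j)}\in W\mid X_{(k)}\in I_{ks})\le Ch/\ell_s .
\]
By convexity, a coordinate section of $\D$ at distance $v$ from the nearer end of its axis contains a $(d-1)$-dimensional ball of radius $cv$. Thus $\ell\ge ch\rk(I)$ and $\ell_s\ge ch\rk(I_{ks})$. At most $2+\ell/h$ cells contribute to $\eta$, and at most two cells have the same rank. Hence
\begin{equation}\label{eta}
\eta\le C\,\frac h\ell\,\log\Big(2+\frac\ell h\Big)\le C\,\frac{\log(2+\rk(I))}{\rk(I)} .
\end{equation}

Now let $I$ have a fixed rank at the end point $e_j$, and suppose that $\eta\ge c$ along a subsequence. We show that $e_j$ is tied. By \eqref{eta}, $\ell\le Ch$. The probabilities $P(X_{(k)}\in I_{ks}\mid X_{(j)}\in W)$ sum to one, so some $s$ has $P(X_{(j)}\in W\mid X_{(k)}\in I_{ks})\ge c$. For this $s$ we get $\ell_s\le Ch$ and $\rk(I_{ks})\le C$. Along a further subsequence, $I_{ks}$ stays within $Ch$ of one end point $e_k$.

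There is a point $y\in\D$ with $y_j\in W$ and $y_k\in I_{ks}$, and it satisfies $|y_j-e_j|+|y_k-e_k|\le Ch$. A limit point $y^*\in\overline\D$ of these points has $y_j^*=e_j$ and $y_k^*=e_k$.

Fix $x\in\D$. For small $h$, the segment from $y^*$ to $x$ contains a point $x'\in\D$ whose $j$th coordinate is the midpoint of $I$. Then $|x_j'-e_j|\ge h/2$ and $|x_k'-e_k|\le|y_k-e_k|+\ell\le Ch$. So
\[
\frac{|x_k-e_k|}{|x_j-e_j|}=\frac{|x_k'-e_k|}{|x_j'-e_j|}\le C,
\]
with $C$ independent of $x$. The same argument, with the midpoint of $I_{ks}$ and the bound $\ell_s\le Ch$, bounds the reciprocal. Thus $e_j$ is tied. \qed

\begin{thebibliography}{99}
\bibitem[Bai et al.(2026)]{Bai} Bai, L., Zimmermann, M., Arsova, A., Dette, H. and Ziel, F. (2026). Comparing effects in additive models with applications to electricity prices. arXiv:2612.41048.
\bibitem[Bickel et al.(1993)]{BKRW} Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press.
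\bibitem[Bogovskii(1979)]{Bog} Bogovskii, M. E. (1979). Solution of the first boundary value problem for the equation of continuity of an incompressible medium. \emph{Soviet Math. Dokl.} 20, 1094--1098.
\bibitem[Boman(1984)]{Boman} Boman, J. (1984). On the closure of spaces of sums of ridge functions and the range of the X-ray transform. \emph{Ann. Inst. Fourier} 34, 207--239.
\bibitem[Galdi(2011)]{Galdi} Galdi, G. P. (2011). \emph{An Introduction to the Mathematical Theory of the Navier--Stokes Equations}, 2nd ed. Springer.
\bibitem[Hiabu et al.(2022)]{HMM} Hiabu, M., Mammen, E. and Meyer, J. T. (2022). Local linear smoothing in additive models as data projection. arXiv:2201.10930.
\bibitem[Huang and Yu(2019)]{HY} Huang, L.-S. and Yu, C.-H. (2019). Classical backfitting for smooth-backfitting additive models. \emph{J. Comput. Graph. Statist.} 28, 386--400.
\bibitem[Jeon et al.(2022)]{JLMP} Jeon, J. M., Lee, Y. K., Mammen, E. and Park, B. U. (2022). Locally polynomial Hilbertian additive regression. \emph{Bernoulli} 28, 2034--2066.
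\bibitem[Kim and Choi(2026)]{KC} Kim, D. and Choi, C. (2026). Simultaneous inference for additive regression. arXiv:2610.41442.
\bibitem[Lee et al.(2015)]{LMNP} Lee, Y. K., Mammen, E., Nielsen, J. P. and Park, B. U. (2015). Asymptotics for in-sample density forecasting. \emph{Ann. Statist.} 43, 620--651.
\bibitem[Mammen et al.(1999)]{MLN} Mammen, E., Linton, O. and Nielsen, J. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. \emph{Ann. Statist.} 27, 1443--1490.
\bibitem[Mammen et al.(2001)]{MMTW} Mammen, E., Marron, J. S., Turlach, B. A. and Wand, M. P. (2001). A general projection framework for constrained smoothing. \emph{Statist. Sci.} 16, 232--248.
\bibitem[Maz'ya(2011)]{Mazya} Maz'ya, V. (2011). \emph{Sobolev Spaces}, 2nd ed. Springer.
\bibitem[Petersen et al.(1979)]{PSS} Petersen, B. E., Smith, K. T. and Solmon, D. C. (1979). Sums of plane waves, and the range of the Radon transform. \emph{Math. Ann.} 243, 153--161.
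\bibitem[Wahl(2014)]{Wahl} Wahl, M. (2014). A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.
\end{thebibliography}

\end{document}
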